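# Minimax exponents for arbitrary integral functionals of a Hölder density and its derivatives

Claude

*Autonomous unpublished manuscript*

We study the estimation of a bounded functional $\int\phi(x,f,\dots,D^kf)\,dx$ from $n$ observations with density $f$ on the $d$-dimensional torus, when $\phi$ is only assumed measurable. The density ranges over a ball of the wavelet Hölder norm of order $s>k$ whose members are bounded away from zero. We attach to the functional a sequence of deterministic moduli of continuity, defined by finite differences. The first is the modulus of Donoho and Liu. Each modulus bounds the minimax risk from below. Conversely, a preliminary estimator followed by $U$-statistics of bounded order attains the largest of finitely many of them, up to a logarithmic factor and the replacement of $n$ by $n^{1-\epsilon}$. The moduli therefore determine the minimax exponent of every such functional, and this exponent is the same as in Gaussian white noise. On Hölder balls of large radius, we compute the worst exponent for integrands of non-integer Hölder regularity, and the exponent of $\int|\partial_1^kf|^p$ for $k\ge1$ and every $p>0$ other than an even integer.

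*Keywords:* integral functionals; minimax risk; modulus of continuity; non-smooth functionals; $U$-statistics; wavelets

## 1. Introduction

We observe a sample $X_1,\dots,X_n$ from an unknown density $f$ of smoothness $s$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The quantity of interest is

$$T(f)=\int\phi\big(x,(\partial^\alpha f(x))_{|\alpha|\le k}\big)\,dx,\qquad k<s. \tag{1.1}$$

Roughness penalties, entropy, Fisher information, total variation and the probability content of a level set all have this form. We ask which property of $T$ decides how well it can be estimated.

For $d=1$ and $\phi\in C^{k+3}$, Laurent (1997) constructed an efficient estimator when $s>2k+\frac14$. For $k\ge1$ she obtained the rate $n^{-4(s-k)/(4s+1)}$ below this threshold. That rate is optimal for non-degenerate functionals (Bickel and Ritov 1988; Birgé and Massart 1995). Related expansions were developed by Laurent (1996), Kerkyacharian and Picard (1996) and Robins *et al.* (2008).

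Non-smooth integrands behave differently and have mostly been treated one family at a time. Norms were studied by Lepski *et al.* (1999) and Goldenshluger and Lepski (2022), entropy by Han *et al.* (2020), and level set integrals by Qiao (2021) and Chen and Gao (2025).

General answers exist in two situations. For linear functionals on convex classes, the risk is given by a modulus of continuity (Donoho and Liu 1991). That modulus already gives the wrong rate for $\int f^2$. For sums of functions of separately observed coordinates, there are general results based on duality and polynomial approximation (Polyanskiy and Wu 2019; Collier and Comminges 2019). The functional (1.1) is not such a sum, because it couples the wavelet coefficients of $f$ across all scales. As far as we know, no characterization was available for it.

We give one, which uses only the locality of $T$. Write $\Delta_gT(f)=T(f+g)-T(f)$. The modulus $\omega_m(n)$ is the supremum of $|\Delta_{g_1}\cdots\Delta_{g_m}T(f)|$ under the constraint

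$$n\|g_1\|_2^2\ \prod_{i=2}^m n|g_i|_*^2\le1 .$$

Here $|g|_*$ is the largest wavelet coefficient of $g$ in absolute value. For $m\ge2$, each $g_i$ lies in a single wavelet level and $g_1$ lies in the finest.

Let $R_n$ be the minimax root mean square error over a ball of the wavelet Hölder norm whose members are bounded away from zero. Our main results are the following. They hold for every bounded $T$ of the form (1.1), with constants that do not depend on $T$.

(i) For every $m$, $R_n\ge c_m\,\omega_m(n)$.

(ii) For every $\epsilon\in(0,1)$ there is an $M$ such that $R_n\le C(\log n)^{4M}\max_{m\le M}\omega_m(n^{1-\epsilon})$.

Hence the minimax exponent is the infimum of the exponents of the moduli. No continuity, non-degeneracy or transversality condition is involved. We do not determine logarithmic factors or efficiency constants.

The estimator in (ii) keeps Laurent's two stages. Interpolation takes the place of the Taylor expansion, and an explicit rule decides which monomials are estimated. So the two-stage method, in this form, attains the optimal exponent for every integrand. For (i) we construct a hierarchical prior on a forest of wavelets. Its derivative in the top parameter is exactly an average of $m$th derivatives, to which an information inequality applies.

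The moduli can be computed. For instance, let $k\ge1$ and $r=s-k$, and let $p>0$ not be an even integer. Over the densities in a large Hölder ball, the minimax exponent of $\int|\partial_1^kf|^p$ is

$$\min\Big\{\frac12,\ \frac{4r}{4s+d},\ \frac{pr}{2s+d},\ \frac{r+p}{2s+1}\Big\}.$$

Section 2 defines the moduli and states the lower bound. Section 3 contains the estimator, the characterization and the applications. Section 4 gives the proofs. The Appendix treats white noise and larger classes of densities.

## 2. Moduli of continuity of a local functional

Fix $s>0$. Let $\{1\}\cup\{\psi_\lambda\}$ be a periodized tensor Daubechies basis of $\mathbb L^2(\mathbb T^d)$, with more than $s$ continuous derivatives and vanishing moments. The level of $\lambda$ is written $|\lambda|$. The $(2^d-1)2^{jd}$ wavelets of level $j\ge0$ span a space $W_j$. Each is bounded by $C2^{jd/2}$ and is supported in a closed cube of side $C2^{-j}$. We put

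$$g_\lambda=\int g\psi_\lambda,\qquad |g|_*=\sup_\lambda|g_\lambda|,\qquad \|g\|_{(s)}=\sup_\lambda2^{|\lambda|(s+d/2)}|g_\lambda| .$$

The last quantity is equivalent to the Hölder seminorm of order $s$, or to the Zygmund seminorm if $s$ is an integer (Giné and Nickl 2016, Section 4.3).

Two wavelets are *adjacent* if their cubes meet. A *clique* is a family of pairwise adjacent wavelets. A set of wavelets of level $j$ is *sparse* if no wavelet of level at least $j$ is adjacent to two of its members. In particular, its members are pairwise non-adjacent. By colouring a graph of bounded degree, each level can be split into at most $A$ sparse sets, where $A$ depends only on the basis.

**Definition 1.** A *box* is a set
$$\mathcal F=\Big\{1+\sum_\lambda\theta_\lambda\psi_\lambda:\ \theta_\lambda\in I_\lambda\text{ for all }\lambda\Big\},$$
where the $I_\lambda$ are compact intervals and $\|f\|_{(s)}\le B$ on $\mathcal F$ for some $B<\infty$.

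Every ball of $\|\cdot\|_{(s)}$ within the functions of integral one is a box. A box may contain functions that are not densities, and we set

$$R_n(T,\mathcal F)=\inf_{\hat T}\ \sup_{f\in\mathcal F,\ f\ge0}\big(E_f(\hat T-T(f))^2\big)^{1/2},\qquad e(T,\mathcal F)=\liminf_{n\to\infty}\frac{-\log R_n(T,\mathcal F)}{\log n}.$$

We call $e(T,\mathcal F)$ the *minimax exponent*.

**Definition 2.** A bounded Borel map $T:\mathcal F\to\mathbb R$ is *local* if $\Delta_g\Delta_{g'}T(f)=0$ whenever $g$ and $g'$ have disjoint supports and the four functions involved belong to $\mathcal F$.

Every bounded functional (1.1) with Borel integrand is local. Indeed, near each $x$ one of $g,g'$ vanishes, so the four integrands cancel. The same argument applies to integrals over subdomains, integrals over level sets and sums over critical points, when these are bounded and measurable.

Locality will be used in the following form. Let $u_1,\dots,u_p$ be multiples of wavelets, not necessarily distinct, and suppose that $U(z)=T(f+\sum_iz_iu_i)$ is defined on $[0,1]^p$. Then

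$$U(z)=\sum_{S\subset\{1,\dots,p\}}U_S(z),\qquad U_S(z)=\Big(\prod_{i\in S}\Delta_{z_iu_i}\Big)T(f). \tag{2.1}$$

This is the anchored decomposition (see Kuo *et al.* 2010). The term $U_S$ depends only on $(z_i)_{i\in S}$ and vanishes when one of these variables is zero. If $T$ is local, then $U_S\equiv0$ unless $S$ is a clique.

**Definition 3.** A *configuration of order $m$* is a family $(f;g_1,\dots,g_m)$ such that $f+\sum_{i\in S}g_i\in\mathcal F$ for all $S\subset\{1,\dots,m\}$. If $m\ge2$ we also require $g_i\in W_{j_i}$ with $j_1\ge\dots\ge j_m$. For real $n\ge1$, its *size* is

$$N_n=n^{m/2}\|g_1\|_2\prod_{i=2}^m|g_i|_* .$$

The *modulus of order $m$* is

$$\omega_m(n)=\sup\big\{|\Delta_{g_1}\cdots\Delta_{g_m}T(f)|:\ N_n\le1\big\}.$$

Its exponent is $e_m=\liminf_n(-\log\omega_m(n))/\log n$.

**Theorem 1.** *Let $\mathcal F$ be a box whose members are bounded below by $b>0$, and let $T$ be local on $\mathcal F$. For all integers $m,n\ge1$,*

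$$R_n(T,\mathcal F)\ge c\,\omega_m(n),$$

*where $c>0$ depends only on $m$, $b$ and the basis.*

**Comments**

(1) The case $m=1$ is the two-point bound. The choice $g_1=g_2$ yields the bounds of Bickel and Ritov and of Birgé and Massart. The choice $g_1=\dots=g_m$ with $m$ large corresponds to moment matching, as in Lepski *et al.* (1999) and Cai and Low (2011). Theorem 1 also allows directions at different scales, and the proof of the converse uses them.

(2) The individual directions need not be hard to detect: $n\|g_1\|_2^2$ may be large. Nor is $T$ required to concentrate under a prior.

## 3. Estimation of local functionals

### 3.1. Main results

Fix a box $\mathcal F$, a local functional $T$ and an integer $M\ge2$. Let $J$ be the least integer with $2^{Js}\ge\sqrt n$, and put $\delta=n^{-1/2}\log n$. For large $n$, the estimator is built in four steps.

*(a) Preliminary estimation.* Call $\lambda$ *active* if $|\lambda|<J$ and $|I_\lambda|\ge n^{-1/2}2^{-Jd/2}$. For active $\lambda$ with $|I_\lambda|\le\delta$, put $Q_\lambda=I_\lambda$. For any other active $\lambda$, compute the empirical coefficient from the first $\lfloor n/2\rfloor$ observations. Let $\tilde\theta_\lambda$ be the nearest point to it in a fixed finite $\delta/8$-net of $I_\lambda$, and put

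$$Q_\lambda=I_\lambda\cap[\tilde\theta_\lambda-\delta/2,\ \tilde\theta_\lambda+\delta/2].$$

Write the active coefficients as $\theta_\lambda=\min Q_\lambda+|Q_\lambda|z_\lambda$, and fix the inactive ones at $\min I_\lambda$. Then $T$ becomes a function $U(z)$ on a unit cube.

*(b) Interpolation.* In the decomposition (2.1) of $U$, discard the terms with $|S|\ge M$. Replace each remaining term by its Lagrange interpolant, of degree less than $M$ in each variable, at the nodes $0,\frac1{M-1},\dots,1$. Call the sum $P$. The variables of each monomial of $P$ form a clique.

*(c) Deletion of monomials.* Split the active indices into $L\le C\log^2n$ sparse sets, called *colours*. Do this so that $\delta_c/2\le|Q_\lambda|\le\delta_c$ on each colour $c$, for some $\delta_c\le\delta$. Order the colours by non-increasing level.

A non-constant monomial contains at most one variable of each colour. Its *type* $\tau$ consists of its colours $c_1,\dots,c_q$, taken in order, and of their exponents $\tau_1,\dots,\tau_q$. Here $q<M$ and $1\le\tau_i<M$. By sparseness, the variable of colour $c_i$ determines those of colours $c_{i+1},\dots,c_q$. The part of $P$ of type $\tau$ therefore has the form

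$$P_\tau(z)=\sum_{\lambda}p_\lambda\prod_{i=1}^qz_{\pi_i(\lambda)}^{\tau_i},\qquad \pi_1(\lambda)=\lambda,\quad\pi_i(\lambda)\in c_i, \tag{3.1}$$

where $\lambda$ runs over a subset of $c_1$. The *mass* of $\mu\in c_i$ is $v_\mu=\sum_{\pi_i(\lambda)=\mu}|p_\lambda|$.

For a non-zero integer vector $a$ with $0\le a_l\le\tau_l$ for all $l$, put

$$i(a)=\min\{l:a_l>0\},\qquad \rho_a=\prod_{l=1}^q(n\delta_{c_l}^2)^{a_l}.$$

For each such $a$, mark the $\lfloor1/\rho_a\rfloor$ members of $c_{i(a)}$ of largest mass, or all members if there are fewer. Delete from $P_\tau$ every monomial that contains a marked variable. Doing this for each type gives a polynomial $\tilde P$.

*(d) Unbiased estimation.* Express $\tilde P$ in the variables $\theta_\lambda$. Estimate each product $\theta_{\lambda_1}\cdots\theta_{\lambda_p}$ by the $U$-statistic with kernel $\psi_{\lambda_1}\otimes\dots\otimes\psi_{\lambda_p}$, based on the second half of the sample. Truncate the resulting estimate of $\tilde P$ to $[\inf T,\sup T]$, and call it $\hat T_n$.

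For small $n$, let $\hat T_n$ be any fixed value of $T$. Finally, let $\eta_M(n)$ be the supremum of $|\Delta_{g_1}\cdots\Delta_{g_M}T(f)|$ over the configurations with levels below $J$ and with $|g_i|_*\le\delta$ for all $i$.

**Theorem 2.** *Let $T$ be local on a box $\mathcal F$. For $n\ge2$ and every density $f\in\mathcal F$,*

$$\big(E_f(\hat T_n-T(f))^2\big)^{1/2}\le C(\log n)^{4M}\Big(\max_{m<M}\omega_m(n)+\eta_M(n)\Big). \tag{3.2}$$

*If $0<\epsilon<1$ and $M>d/(2s\epsilon)$, then*

$$R_n(T,\mathcal F)\le C(\log n)^{4M}\max_{m\le M}\omega_m(n^{1-\epsilon}). \tag{3.3}$$

*The constants depend only on $s$, $B$, $M$, $\epsilon$ and the basis.*

**Corollary 1.** *Let $T$ be local on a box $\mathcal F$ whose members are bounded below by a positive constant. Then*

$$e(T,\mathcal F)=\inf_{m\ge1}e_m .$$

*The minimax exponent in the white noise model $dY=f\,dx+n^{-1/2}dW$, $f\in\mathcal F$, has the same value.*

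The formula follows from Theorem 1 and from (3.3) on letting $\epsilon\to0$. White noise is treated in the Appendix.

**Comments**

(1) If $\phi$ is a polynomial of degree less than $M$ in $f$ and its derivatives, then $\eta_M=0$. On a box as in Corollary 1, the risk then equals $\max_{m<M}\omega_m(n)$ up to a power of $\log n$.

(2) In general no finite set of moduli is enough. Take $T(f)=\int|\partial_1^k(f-1)|^\beta$ with $0<\beta<1$, on a small ball centred at $1$. We show at the end of Section 4.3 that $e_m=\beta(s-k)/(2s+d-d/m)$, which is strictly decreasing in $m$.

(3) The agreement with white noise holds for every $s>0$. Asymptotic equivalence of the experiments already fails for $d=1$ and $s=\frac12$ (Brown and Zhang 1998).

(4) A large Hölder ball intersected with $\{f\ge b\}$ is not a box. The Appendix reduces it to finitely many boxes, at the cost of an arbitrarily small change in $b$.

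### 3.2. Integrands of limited smoothness

Let $\mathcal H_B$ be the box $\{\|f\|_{(s)}\le B\}$. Its densities are allowed to vanish. Put $r=s-k>0$ and

$$\mathcal E(\beta)=\min\Big\{\frac12,\ \frac{4r}{4s+d},\ \frac{\beta r}{2s+d}\Big\},\qquad \mathcal E^*(\beta)=\min\Big\{\mathcal E(\beta),\ \frac{r+(\beta-1)_+}{2s}\Big\}.$$

**Theorem 3.**

*(i) Let $\beta>0$ be a non-integer. Suppose that $\phi$ in (1.1) is defined for all values of its arguments and is locally $C^\beta$ in all of them jointly. Then $e(T,\mathcal H_B)\ge\mathcal E^*(\beta)$ for every $B$.*

*(ii) Let $T(f)=\int\phi(\partial_1^kf)$ with $\phi$ continuous on $\mathbb R$. Let $K$ be a compact interval on which $\phi$ is not affine, with $K\subset(0,\infty)$ if $k=0$. Put $\beta_K=\sup\{\beta\ge0:\phi\in C^\beta(K)\}$. Then $e(T,\mathcal H_B)\le\mathcal E(\beta_K)$ for all large $B$.*

*(iii) For every non-integer $\beta>0$ there is an integrand as in (i) with $e(T,\mathcal H_B)=\mathcal E^*(\beta)$ for all large $B$.*

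**Comments**

(1) In (ii), suppose also that $\phi$ is locally $C^\beta$ on $\mathbb R$ for all $\beta<\beta_K$. Then the exponent is exactly $\mathcal E(\beta_K)$ whenever $k=0$, or $r\le1$, or $\beta_K\le1$, or $\beta_K\ge k+1$. In these cases it depends on $\phi$ only through its critical Hölder index.

(2) For non-integer $\beta$, every $C^\beta$ integrand has exponent at least $\frac12$ on every $\mathcal H_B$ if and only if
$$s\ge2k+\frac d4\qquad\text{and}\qquad\beta\ge\max\Big\{k+1,\ \frac{2s+d}{2r}\Big\}.$$
At the level of exponents, this is the sharp form of Laurent's condition $\phi\in C^{k+3}$.

### 3.3. Sobolev seminorm estimation

For the roughness penalties $\int|\partial_1^kf|^p$, the range not covered by Comment (1) above can also be settled.

**Theorem 4.** *Let $1\le k<s$, and let $p>0$ not be an even integer. For $T(f)=\int|\partial_1^kf|^p$ and all large $B$,*

$$e(T,\mathcal H_B)=\min\Big\{\mathcal E(p),\ \frac{r+p}{2s+1}\Big\}.$$

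In particular, if such a $p$ is less than $k+\frac12$, the rate $n^{-1/2}$ is unattainable for every $s$.

## 4. Proofs

Cutting $g_1$ into $\lceil N_n\rceil$ equal parts shows that every configuration satisfies

$$|\Delta_{g_1}\cdots\Delta_{g_m}T(f)|\le(1+N_n)\,\omega_m(n). \tag{4.1}$$

In particular, $\sup T-\inf T\le C\sqrt n\,\omega_1(n)$.

### 4.1. Proof of Theorem 1

Let $\hat T$ have root mean square error at most $R<\infty$ on $\mathcal F$. We bound the derivatives of its expectation, in the manner of Hodges and Lehmann (1951). The tool is a version of the inequality of Bhattacharyya (1946).

**Lemma 1.** *Let $f\in\mathcal F$. Let $G\in\mathbb L^2((\mathbb T^d)^m)$ have integral zero in each variable, and put*

$$Z=\sum_{l_1,\dots,l_m\ \mathrm{distinct}}\frac{G(X_{l_1},\dots,X_{l_m})}{f(X_{l_1})\cdots f(X_{l_m})}.$$

*Then $|E_f(\hat TZ)|\le R\sqrt{m!}\,(n/b)^{m/2}\|G\|_2$.*

*Proof.* The summands are centred, and each has second moment at most $b^{-m}\|G\|_2^2$. Two summands with different index sets are orthogonal. Hence $E_fZ^2\le\binom nm(m!)^2b^{-m}\|G\|_2^2$. Apply the Cauchy–Schwarz inequality to $(\hat T-T(f))Z$. ∎

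Fix a configuration with $N_n\le1$, and write $D=\Delta_{g_1}\cdots\Delta_{g_m}T(f)$.

If $m=1$, the derivative of $t\mapsto E_{f+tg_1}\hat T$ is the quantity in Lemma 1 with $G=g_1$. Thus $|D|\le(2+b^{-1/2})R$. From now on $m\ge2$.

*Reduction to a forest.* Every function $f+\sum_{i,\lambda}z_{i,\lambda}(g_i)_\lambda\psi_\lambda$ with $z_{i,\lambda}\in[0,1]$ lies in $\mathcal F$. Indeed, each of its coefficients is a convex combination of the corresponding coefficients of the $2^m$ vertices.

Split each $g_i$ into at most $A$ sparse parts, and use the identity
$$\Delta_{g+g'}V(f)=\Delta_gV(f)+\Delta_{g'}V(f+g).$$
This writes $D$ as a sum of at most $A^m$ differences, each of size at most one. We may therefore assume that each $g_i$ is carried by a sparse set $c_i$.

Call $(i,\lambda)$ with $\lambda\in c_i$ a *node of layer $i$*. A clique has at most one node in each layer. Call it a *chain* if it has $m$ nodes. By (2.1),

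$$D=\sum_{S\text{ chain}}U_S(1,\dots,1). \tag{4.2}$$

Remove all nodes that belong to no chain. This leaves (4.2) unchanged.

By sparseness, each remaining node of layer $i$ is adjacent to exactly one node in each layer $i'>i$. Call the one in layer $i+1$ its *parent*. We obtain a forest with roots in layer $m$ and leaves in layer $1$. Its paths from a root to a leaf are exactly the chains. Every clique is contained in a chain, namely any chain through its node of lowest layer.

Put $y_v=2z_v-1\in[-1,1]$ for each node $v$. Write $f_y$ for the corresponding density, and let $u(y)=E_{f_y}\hat T$. Then $u$ is a polynomial, and $|u(y)-T(f_y)|\le R$.

*The prior.* Let $\nu$ be the probability measure with mass $\frac14$ at each of $\pm1$ and density $\frac14$ on $(-1,1)$. Let $\ell(\pm1)=\pm1$, and let $\ell=0$ on $(-1,1)$. For smooth $H$,

$$\int\ell H\,d\nu=\tfrac14\big(H(1)-H(-1)\big)=\int_{(-1,1)}H'\,d\nu. \tag{4.3}$$

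Given $t\in[-1,1]$, we generate $y$ from the roots downwards.

- Each root receives the value $t$.
- A node $v$ that is not a leaf and receives $\xi$ draws $(t_v,y_v)$ with density $1+\xi\,\ell(t_v)\ell(y_v)$ with respect to $\nu\otimes\nu$. It sends $t_v$ to all its children.
- A leaf $v$ that receives $\xi$ sets $y_v=\xi$.

The draws within a layer are conditionally independent. We write $\mathbb E_t$ for expectation under this prior.

*The mean of the functional.* We have $\int\ell\,d\nu=\int x\,d\nu(x)=0$ and $\int x\ell(x)\,d\nu(x)=\frac12$. Integrating out the intermediate $t_v$, we find that the variables $(y_v)_{v\in S}$ of a chain $S$ have density

$$1+2^{2-m}\,t\prod_{v\in S}\ell(y_v)$$

with respect to $\nu^{\otimes m}$. The law of a proper subfamily does not depend on $t$. From (2.1), (4.2) and (4.3) we get

$$\mathbb E_1T(f_y)-\mathbb E_{-1}T(f_y)=2\cdot2^{2-m}4^{-m}D=8^{1-m}D. \tag{4.4}$$

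*The mean of the estimator.* For a downward path $S$ ending at a leaf, put $\partial_S=\prod_{v\in S}\partial/\partial y_v$. Let $w_S$ be the indicator that $|t_v|<1$ and $|y_v|<1$ at every node of $S$ other than the leaf. We claim that

$$\frac d{dt}\mathbb E_tu=\mathbb E_t\sum_{S\text{ chain}}w_S\,\partial_Su. \tag{4.5}$$

We prove the analogous formula for every subtree and every polynomial, by induction on the height. The derivative is taken in the value $\xi$ received by the top node, and all the expectations to be differentiated are polynomials in $\xi$.

For a leaf the formula is trivial. If it holds for several disjoint subtrees, it holds for their union when they all receive the same $\xi$. Indeed, the expectation of a monomial factorizes, and the product rule applies.

Now let $v$ be the top node, and let $H(t_v,y_v)$ be the conditional expectation of the polynomial given $(t_v,y_v)$. By (4.3), the derivative in $\xi$ is

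$$\iint\ell(t_v)\ell(y_v)H\,d\nu\,d\nu=\iint_{(-1,1)^2}\partial_{t_v}\partial_{y_v}H\,d\nu\,d\nu .$$

On $(-1,1)^2$ the density of $(t_v,y_v)$ equals one. The right-hand side is therefore the prior expectation of $\mathbf 1\{|t_v|<1,|y_v|<1\}\,\partial_{t_v}\partial_{y_v}H$. Computing $\partial_{t_v}$ by the induction hypothesis for the children completes the step. This proves (4.5).

Fix all the prior variables. Differentiating the likelihood $\prod_lf_y(X_l)$ shows that $\sum_Sw_S\partial_Su(y)$ is the quantity $E_{f_y}(\hat TZ)$ of Lemma 1, with

$$G=2^{-m}\sum_{S=(\lambda_1,\dots,\lambda_m)}w_S\bigotimes_{i=1}^m(g_i)_{\lambda_i}\psi_{\lambda_i}.$$

Different chains have different leaves $\lambda_1$, so the terms of $G$ are orthogonal. Hence $n^{m/2}\|G\|_2\le N_n\le1$. Integrating (4.5) over $[-1,1]$ and comparing with (4.4), we obtain

$$8^{1-m}|D|\le2R+2\sqrt{m!}\,b^{-m/2}R .$$

This proves Theorem 1.

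### 4.2. Proof of Theorem 2

Put $\Omega=\max_{m<M}\omega_m(n)+\eta_M(n)$. By (4.1), the error of $\hat T_n$ never exceeds $C\sqrt n\,\Omega$. We may therefore assume that $n$ is large.

*Preliminary estimation.* Fixing the inactive coefficients changes $f$ by a function whose squared $\mathbb L^2$ norm is at most $n^{-1}+C2^{-2Js}\le C/n$. By (4.1), it changes $T(f)$ by at most $C\Omega$.

If $|I_\lambda|>\delta$, then $\delta\|\psi_\lambda\|_\infty\le C$. Also $\operatorname{var}\psi_\lambda(X_1)\le\|f\|_\infty\le C$. By Bernstein's inequality, the empirical coefficient is within $\delta/8$ of $f_\lambda$, except with probability $2\exp(-c\log^2n)$. In that case $|\tilde\theta_\lambda-f_\lambda|\le3\delta/8$, so $f_\lambda\in Q_\lambda$.

The probability that some active coefficient lies outside its interval is thus $O(1/n)$. This event contributes at most $C\Omega^2$ to the mean square error. From now on we condition on the first half of the sample and assume that the event does not occur.

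Call a direction $h$ in the variables $z$ *monochrome* if it is supported on one colour. Consider monochrome directions $h_1,\dots,h_m$, with $m\le M^2$, such that all vertices lie in the cube. Let $N_n$ be the size of the corresponding configuration. Then

$$|\Delta_{h_1}\cdots\Delta_{h_m}U(z)|\le\begin{cases}(1+N_n)\,\Omega,&m<M,\\ 2^{m-M}\,\Omega,&m\ge M.\end{cases} \tag{4.6}$$

**Lemma 2.** *On the cube, $|U-P|\le C\Omega'$, where $\Omega'=L^M\Omega$.*

*Proof.* Let $z^c$ be the restriction of $z$ to the colour $c$. For a set $\kappa$ of colours, let $U_\kappa$ be the sum of the terms $U_S$ whose set of colours is $\kappa$. By Möbius inversion,
$$U_\kappa(z)=\Big(\prod_{c\in\kappa}\Delta_{z^c}\Big)U(0).$$

Group the sets $\kappa$ with $|\kappa|\ge M$ according to their last $M$ colours $\kappa_0$. The sum over one group is

$$\Big(\prod_{c\in\kappa_0}\Delta_{z^c}\Big)U\Big(\sum_{c<\min\kappa_0}z^c\Big),$$

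which is at most $\Omega$ in absolute value. The discarded terms therefore add up to at most $L^M\Omega$.

Now let $\kappa=\{c_1,\dots,c_q\}$ with $q<M$. Let $\mathcal I_c$ denote interpolation in all variables of colour $c$. When the other colours are fixed, $U_\kappa$ has the form
$$V=\sum_{\lambda\in c}V_\lambda(z_\lambda),\qquad V_\lambda(0)=0.$$
The same is true of its partial interpolants and of their differences. The variables $z_\lambda$ can be chosen independently of each other, so

$$\sum_\lambda\sup|V_\lambda|\le\sum_\lambda(\sup V_\lambda-\inf V_\lambda)\le2\sup|V| .$$

It follows that $\sup|\mathcal I_cV|\le C\sup|V|$. The base points and steps of $M$th differences can also be chosen independently, and a zero step gives a zero difference. Thus

$$\sum_\lambda\sup_{x,h}|\Delta_h^MV_\lambda(x)|\le2\sup_{z,h}|\Delta_h^MV(z)| .$$

By Whitney's theorem (Whitney 1957, 1959), a bounded function on $[0,1]$ differs from some polynomial of degree less than $M$ by at most $C_M$ times the supremum of its $M$th differences. Interpolation is bounded and reproduces such polynomials. Hence

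$$\sup|V-\mathcal I_cV|\le C\sup_{z,h}|\Delta_h^MV(z)|.$$

The function $U_\kappa$ is an alternating sum of $2^q$ compositions of $U$ with coordinate projections. So (4.6) gives $|(1-\mathcal I_c)U_\kappa|\le C\Omega$. The identity
$$1-\mathcal I_{c_1}\cdots\mathcal I_{c_q}=\sum_i\mathcal I_{c_1}\cdots\mathcal I_{c_{i-1}}(1-\mathcal I_{c_i})$$
then shows that interpolating $U_\kappa$ costs at most $C\Omega$. Summing over $\kappa$ proves the lemma. ∎

The next lemma turns the bounds on differences into bounds on the masses.

**Lemma 3.** *Fix a type $\tau$ and a vector $a$ as in step (c), and put $i=i(a)$. For all weights $w\in[0,1]^{c_i}$,*

$$\sum_{\mu\in c_i}w_\mu v_\mu\le C_1\Omega'\big(1+\sqrt{\rho_a}\,\|w\|_2\big). \tag{4.7}$$

*Proof.* The polynomial $P_\tau(z)$ is the coefficient of $\prod_lt_l^{\tau_l}$ in $P(\sum_lt_lz^{c_l})$. It is therefore a linear combination, with bounded coefficients, of the values of this expression on a fixed grid of points $t\in[0,1]^q$. Multiplying directions by the $t_l$ does not increase $N_n$. By (4.6) and Lemma 2, for monochrome directions and $m\le M^2$,

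$$|\Delta_{h_1}\cdots\Delta_{h_m}P_\tau(z)|\le C(1+N_n)\,\Omega'. \tag{4.8}$$

The left-hand side of (4.7) equals $\sum_\lambda w_{\pi_i(\lambda)}|p_\lambda|$. Choose a set $\Lambda$ of indices on which $p_\lambda$ has constant sign and which carries at least half of this sum.

For each $l$, take $a_l$ copies of the direction $\mathbf 1_{c_l}/(2M)$. Replace the first copy of colour $c_i$ by $w/(2M)$, and call it $h_1$. Take the base point $z\equiv\frac12$. Then make one modification:

- if $i=1$, set $h_1$ to zero outside $\Lambda$;
- if $i>1$, set $z_\lambda=0$ for $\lambda\in c_1\setminus\Lambda$.

All vertices lie in the cube, $h_1$ has the finest level among the directions, and $N_n\le\sqrt{\rho_a}\,\|w\|_2$.

The difference of a monomial in (3.1) factorizes over its variables. It vanishes if $\lambda\notin\Lambda$. Consider a difference of $x^{\tau_l}$ at $\frac12$, of order $a_l\le\tau_l$ and with non-negative steps. It is at least $2^{-\tau_l}$ times the product of the steps. So for $\lambda\in\Lambda$ the difference of the monomial is at least $c\,w_{\pi_i(\lambda)}$. Now (4.7) follows from (4.8). ∎

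*Bias due to deletion.* The marking rule is the usual near-optimal splitting of a vector between $\ell^1$ and $\ell^2$ (Holmstedt 1970). Write $\rho=\rho_a$ and $K=\lfloor1/\rho\rfloor$.

Take for $w$ the indicator of the marked variables. By (4.7), their total mass is at most $2C_1\Omega'$. There are boundedly many vectors $a$, so deletion changes $P_\tau$ by at most $C\Omega'$ on the cube.

Let $v^*$ be the largest of the masses of $c_i$ not marked for $a$, and let $V_a$ be the Euclidean norm of these masses. We claim that

$$V_a\le2C_1\Omega'\sqrt{\rho}. \tag{4.9}$$

We may assume that some variable is unmarked. Apply (4.7) to the indicator of the $K+1$ largest masses. Since $\rho(K+1)\ge1$, this gives $v^*\le2C_1\Omega'\rho$.

Suppose that (4.9) fails. Put $w_\mu=v_\mu/(V_a\sqrt\rho)$ on the unmarked variables and $w_\mu=0$ on the others. These weights are at most one, and (4.7) gives $V_a/\sqrt\rho\le2C_1\Omega'$. This is a contradiction, so (4.9) holds.

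*Variance.* The covariance matrix of $(\psi_\lambda(X_1))$ is bounded by $\|f\|_\infty$ times the identity. Let $F$ be a polynomial in $\theta$ of degree at most $M^2$. By the decomposition of Hoeffding (1948), its $U$-statistic based on $n_2=\lceil n/2\rceil$ observations has variance at most

$$\sum_{p\ge1}\frac{\|f\|_\infty^p}{p!\,n_2(n_2-1)\cdots(n_2-p+1)}\sum_{\lambda_1,\dots,\lambda_p}\Big(\frac{\partial^pF}{\partial\theta_{\lambda_1}\cdots\partial\theta_{\lambda_p}}\Big)^2. \tag{4.10}$$

The derivatives are evaluated at the true coefficients, and $p$ runs up to the degree of $F$.

Apply this to what remains of $P_\tau$. A non-zero derivative acts $a_l$ times on a single variable of colour $c_l$, for some vector $a$ as above. These variables are determined by the variable $\mu$ of colour $c_{i(a)}$, which must be unmarked. On the cube, the derivative is at most $Cv_\mu\prod_l\delta_{c_l}^{-a_l}$ in absolute value. By (4.9), the variance is at most

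$$C\sum_aV_a^2/\rho_a\le C\Omega'^2 .$$

There are at most $CL^M$ types. Adding their biases and standard deviations, and using Lemma 2, we get a root mean square error of at most $CL^{2M}\Omega$. This is (3.2).

Finally, a configuration in the definition of $\eta_M(n)$ satisfies

$$N_{n^{1-\epsilon}}^2\le2^{Jd}(n^{1-\epsilon}\delta^2)^M\le Cn^{d/(2s)-\epsilon M}(\log n)^{2M}.$$

This is bounded when $M>d/(2s\epsilon)$. Then (4.1) gives $\eta_M(n)\le C\omega_M(n^{1-\epsilon})$. The moduli are non-increasing in $n$, so (3.3) follows.

### 4.3. Proof of Theorem 3

Put $\sigma_m=\sigma_m(n)=n^{-r/(2s+d-d/m)}$.

*Proof of (i).* By (3.3), it is enough to show that $e_m\ge\mathcal E^*(\beta)$ on $\mathcal H_B$ for every $m$. The derivatives of order at most $k$ are uniformly bounded on $\mathcal H_B$, so we may assume that $\phi$ has compact support. Its Littlewood–Paley decomposition $\phi=\sum_{l\ge0}\phi_l$ satisfies $\|D^q\phi_l\|_\infty\le C_q2^{l(q-\beta)}$.

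Let $m\ge2$, and consider a configuration with $N_n\le1$. Put

$$h_i=2^{-j_i},\qquad t_1=h_1^{-k}\|g_1\|_2,\qquad t_i=h_i^{-k-d/2}|g_i|_*\quad(i\ge2).$$

The derivatives of $g_i$ of order at most $k$ are $O(t_i)$, in $\mathbb L^1$ for $i=1$ and uniformly for $i\ge2$.

Membership of the box gives $t_i\le Ch_i^r$ for all $i$. Since $h_1\le h_i$, we also have $h_i^r\ge c\,t_i^{1-1/m}t_1^{1/m}$. Therefore

$$1\ge N_n^2=n^m\prod_{i\ge1}t_i^2h_i^{2k}\prod_{i\ge2}h_i^d\ \ge\ c\,n^m(t_1\cdots t_m)^{(2s+d-d/m)/r}.$$

Thus $t_1\cdots t_m\le C\sigma_m^m$. It follows that

$$\omega_m(n)\le C\sum_l2^{-l\beta}\min\{1,(2^l\sigma_m)^m\}\le C\sigma_m^{\min(\beta,m)}\log n. \tag{4.11}$$

We have $\sigma_m^\beta\le n^{-\beta r/(2s+d)}$. We also have $\sigma_m^m\le n^{-4r/(4s+d)}$, because

$$m^2(4s+d)-4\big(2ms+(m-1)d\big)=4ms(m-2)+d(m-2)^2\ge0 .$$

Hence $e_m\ge\mathcal E(\beta)$ for all $m\ge2$.

Now let $m=1$ and $\|g\|_2\le n^{-1/2}$. The component of $g$ in $W_j$ has derivatives of order at most $k$ bounded in $\mathbb L^2$ by $Cb_j$, where

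$$b_j=\min\{2^{jk}n^{-1/2},\ 2^{-jr}\},\qquad\sum_jb_j\le C\sigma_1\log n .$$

If $\beta<1$, this gives $\omega_1(n)\le C(\sigma_1\log n)^\beta$, which is enough. If $\beta>1$, then

$$\Delta_gT(f)=\sum_{|\alpha|\le k}\int a_\alpha\,\partial^\alpha g+O\big((\sigma_1\log n)^{\min(\beta,2)}\big), \tag{4.12}$$

where $a_\alpha$ is the corresponding partial derivative of $\phi$, evaluated along $f$. The remainder has exponent at least $\mathcal E(\beta)$.

By composition of Hölder maps, $a_\alpha$ is bounded in $C^\gamma$ for every $\gamma<\min\{\beta-1,\ r,\ (\beta-1)r\}$. The vanishing moments of the wavelets then bound the linear term by

$$C\sum_j2^{-j\gamma}b_j\le C\big(n^{-1/2}+n^{-(r+\gamma)/(2s)}\big)\log n .$$

Its exponent is at least $\min\{\frac12,\frac{r+\beta-1}{2s},\frac rs,\frac{\beta r}{2s}\}\ge\mathcal E^*(\beta)$. This proves (i).

*Proof of (ii).* Let $K'$ be a compact interval containing $K$ in its interior, with $K'\subset(0,\infty)$ if $k=0$. There are a small cube $\Gamma$ and smooth densities $f_y$, $y\in K'$, such that $\partial_1^kf_y=y$ on $\Gamma$. They can be chosen uniformly positive and with $\|f_y\|_{(s)}$ bounded, as follows.

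- If $k\ge1$, take $f_y=1+y\zeta$, where $\zeta$ has mean zero, is uniformly small, and equals $x_1^k/k!$ near the origin.
- If $k=0$, take $f_y=1+(y-1)\zeta$, where $\zeta\le1$ has mean zero, has a uniformly small negative part, and equals $1$ on $\Gamma$.

Let $\mathcal F_y$ be the ball of small radius $B_1$ about $f_y$. These balls satisfy the assumption of Theorem 1 with a common $b$, and they lie in $\mathcal H_B$ for large $B$.

Let $\psi$ be one of the mother wavelets, and put $\chi=\partial_1^k\psi$. For small $t>0$, let $j$ be the largest integer with $mt2^{jr}\le B_1$. Choose a family $c$ of level $j$ translates of $\psi$ with disjoint supports in $\Gamma$, with cardinality of order $2^{jd}$. Put $g=t2^{-j(k+d/2)}\sum_{\lambda\in c}\psi_\lambda$. Then

$$\Delta_g^mT(f_y)=|c|\,2^{-jd}A_t\phi(y),\qquad A_t\phi(y)=\int_{\mathbb R^d}\Delta^m_{t\chi(x)}\phi(y)\,dx. \tag{4.13}$$

The size of this configuration is bounded when $t\le\sigma_m(n)$. By (4.1) and Theorem 1,

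$$\sup_{y\in K'}|A_t\phi(y)|\le C R_n(T,\mathcal H_B)\qquad\text{for small }t\le\sigma_m(n). \tag{4.14}$$

Let $m$ be even and $0<e'<e(T,\mathcal H_B)$. Take the largest $n$ allowed in (4.14). We get $A_t\phi=O(t^{\beta'})$ on $K'$, where $\beta'=e'(2s+d-d/m)/r$.

We deduce that $\phi$ is smooth on $K$. Modify $\phi$ away from $K'$ so that it has compact support. The operator $A_t$ is the Fourier multiplier $a(t\xi)$, where

$$a(\xi)=\int(e^{i\xi\chi(x)}-1)^m\,dx=(i\xi)^m\Big(\int\chi^m+o(1)\Big),\qquad\xi\to0 .$$

The function $a$ is smooth, and it has no zero in $0<|\xi|\le2\xi_0$ for some $\xi_0>0$. Take $t=\xi_02^{-l}$. The Littlewood–Paley block $\phi_l$, whose spectrum lies in $2^{l-1}\le|\xi|\le2^{l+1}$, then equals $2^l\Theta(2^l\cdot)*A_t\phi$ for a fixed Schwartz function $\Theta$.

The function $A_t\phi$ is uniformly bounded on $\mathbb R$ and is $O(t^{\beta'})$ on $K'$. Hence $|\phi_l^{(q)}|\le C_q2^{l(q-\beta')}$ on $K$ for all $q$. This implies $\beta_K\ge\beta'$. Letting $m\to\infty$ and $e'\uparrow e(T,\mathcal H_B)$, we obtain

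$$e(T,\mathcal H_B)\le\frac{\beta_Kr}{2s+d}.$$

If $\beta_K\le2$, this bound is already below $4r/(4s+d)$. If $\beta_K>2$, then $\phi''(y)\ne0$ at some interior point $y$ of $K$. With $m=2$ we then have $|A_t\phi(y)|\ge ct^2$, and (4.14) gives $R_n\ge c\sigma_2^2=cn^{-4r/(4s+d)}$.

Finally, $T$ is non-constant on some $\mathcal F_y$. Otherwise $A_t\phi$ would vanish on $K'$ for small $t$. The argument above would then give $\beta_K=\infty$, and hence $|A_t\phi(y)|\ge ct^2$ for $m=2$, a contradiction. On such a ball, (4.1) gives $\omega_1(n)\ge cn^{-1/2}$. This proves (ii).

*Proof of (iii).* If $\mathcal E^*(\beta)=\mathcal E(\beta)$, apply (i) and (ii) to $\phi(y)=|y-1|^\beta$. Otherwise $\beta>1$, $r>1$ and $k\ge1$. Let $\zeta$ be smooth and compactly supported, with $\zeta(y)=y$ on $[-1,1]$. Take $T(f)=\int\phi(x,\partial_1^kf)$ with

$$\phi(x,y)=\sum_{l\ge0}2^{-l\beta}\zeta(2^ly)\cos(2\pi2^lx_1).$$

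This integrand is $C^\beta$, and $T(1)=0$.

Let $g$ be the trigonometric function of $x_1$ with mean zero and $\partial_1^kg=c_02^{-jr}\cos(2\pi2^jx_1)$. Here $c_0>0$ is small and $2^{js}$ is of order $\sqrt n$. Then $1+g$ lies in a small ball about $1$, and $\|g\|_2\le Cn^{-1/2}$.

In $T(1+g)$, the terms with $l\le jr$ are linear in $g$, and only $l=j$ contributes. Hence

$$T(1+g)=\tfrac12c_0\,2^{-j(r+\beta-1)}+O(2^{-jr\beta}).$$

Since $r\beta>r+\beta-1$, Theorem 1 gives $e(T,\mathcal H_B)\le(r+\beta-1)/(2s)$. This proves (iii).

It remains to justify Comment (2) of Section 3.1. The proof of (i) gives $\omega_m(n)\le C\sigma_m^\beta\log n$ for that functional. Conversely, apply (4.13) at the uniform density. The quantity $A_t\phi$ is $t^\beta\int|\chi|^\beta$ times the $m$th difference of $x^\beta$ at $0$ with step one. This difference is non-zero, because the $m$th derivative of $x^\beta$ has constant sign on $(0,\infty)$. So $\omega_m(n)\ge c\sigma_m^\beta$.

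### 4.4. Proof of Theorem 4

If $p\le1$ or $r\le1$, then $r+p>rp$ and $\mathcal E^*(p)=\mathcal E(p)$. The result then follows from Theorem 3. Assume from now on that $p>1$ and $r>1$.

*Lower bound on the risk.* Theorem 3(ii) gives $e(T,\mathcal H_B)\le\mathcal E(p)$.

Take a smooth positive density $f$ with $\partial_1^kf=x_1$ near the origin. The function $|t|^{p-1}\operatorname{sgn}t$ is not a polynomial. So there is a smooth compactly supported $w$ with
$$\int w=0\qquad\text{and}\qquad\int|t|^{p-1}\operatorname{sgn}(t)\,w^{(k)}(t)\,dt\ne0.$$

Put $g=c_0h^sw(x_1/h)\zeta(x_2,\dots,x_d)$, where $\zeta\ge0$ is a bump with small support and $c_0$ is small. If $d=1$, take $\zeta=1$. Substituting $x_1=ht$ gives

$$\Delta_gT(f)=h^{p+1}\iint\big(|t+c_0h^{r-1}w^{(k)}(t)\zeta|^p-|t|^p\big)=(c+o(1))\,h^{r+p},\qquad c\ne0 .$$

Since $\|g\|_2^2\le Ch^{2s+1}$, Theorem 1 on a small ball about $f$ gives $e(T,\mathcal H_B)\le(r+p)/(2s+1)$.

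*Upper bound on the risk.* The claimed exponent is continuous in $s$, so we may decrease $s$ slightly and assume that it is not an integer. By (4.11) and (4.12), only the linear term $\int a\,\partial_1^kg$ remains to be bounded, where

$$a=|u|^{p-1}\operatorname{sgn}u,\qquad u=\partial_1^kf\in C^r .$$

We work on one line in the direction $x_1$. Let $\varepsilon$ be the $\mathbb L^2$ norm of $g$ on that line. We show that the line integral is $O(\varepsilon^{2e'})$ for every positive $e'$ below the claimed exponent. Jensen's inequality then gives the bound $O(n^{-e'})$ for the full integral.

Fix a small $\eta>0$. Expand $g$ in a one-dimensional Daubechies basis of regularity greater than $s$, with $M_0\ge r/\eta$ vanishing moments. Consider the level with scale $h=2^{-j}$. Any fixed number of coarse levels contributes $O(\varepsilon)$, so we may take $h$ small.

Let $\mathrm{err}(x)$ be the error of best uniform approximation of $a$ on $[x-Ch,x+Ch]$ by polynomials of degree less than $M_0$. The level contributes at most

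$$Ch^{-k}\int\mathrm{err}(x)\,G(x)\,dx,\qquad \|G\|_\infty\le Ch^s,\quad\|G\|_2\le\varepsilon. \tag{4.15}$$

Here $G$ equals $h^{-1/2}|g_\lambda|$ on the dyadic interval indexed by $\lambda$.

Put $H=h^{1-\eta}$ and $v(x)=\max_{1\le i<r}|u^{(i)}(x)|H^i$. Replacing $u$ by its Taylor polynomial $P_x$ changes $a$ by $O(h^{r\min(p-1,1)})$ on the interval. There are two cases.

- If $|u(x)|\ge v(x)$, then $|P_x-u(x)|\le|u(x)|/2$ on the complex disc of radius $H/3$ about $x$. So $|P_x|^{p-1}\operatorname{sgn}P_x$ has a bounded analytic extension to that disc. It is therefore approximated by a polynomial within $C(h/H)^{M_0}\le Ch^r$.
- If $|u(x)|<v(x)$, then $|P_x|\le Cv(x)$ on the interval.

Altogether,

$$\mathrm{err}\le Ch^{r\min(p-1,1)}+Cv^{p-1}\mathbf 1\{|u|<v\}. \tag{4.16}$$

Summed over the levels, the first term contributes $O(\varepsilon+\varepsilon^{r\min(p,2)/s})$, up to a logarithmic factor. This is acceptable.

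For the second term, note that $v\le CH$. We cover $\{|u|<v\}$ by sets $S_q$ indexed by the dyadic $q\in[cH,1]$. On $S_q$, the function $v$ is of order $H^rq^{1-r}$, except that $S_1$ also contains the points where $v$ is smaller. We claim that $|S_q|\le Cq$.

This is trivial for $q=1$. For $q<1$, each point of $S_q$ satisfies, for some $1\le i<r$,

$$|u^{(i)}|\ge\gamma:=c_1H^{r-i}q^{1-r},\qquad|u|\le C\gamma H^i .$$

Cut the line into intervals of length about $c_2H/q$, with $c_2$ small. On each of them, $u^{(i)}$ is within $\gamma/4$ of a polynomial of degree less than $r$. So the part where $|u^{(i)}|\ge\gamma$ is covered by boundedly many subintervals on which $|u^{(i)}|\ge\gamma/2$.

On such a subinterval, the sublevel set estimate gives $|\{|u|\le t\}|\le C(t/\gamma)^{1/i}$ for all $t>0$ (see Carbery *et al.* 1999). Each subinterval thus contributes measure $O(H)$. There are $O(q/H)$ of them, which proves the claim.

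By (4.15) and (4.16), the set $S_q$ contributes at most

$$Ch^{-k}(H^rq^{1-r})^{p-1}\min\{h^sq,\ \varepsilon\sqrt q\}
\le Ch^{rp-C\eta}\,q^{1-(r-1)(p-1)}\min\{1,\ \varepsilon h^{-s}q^{-1/2}\}.$$

Since $ch\le q\le1$, this is at most

$$Ch^{\min(rp,\ r+p)-C\eta}\min\{1,\ \varepsilon h^{-s-1/2}\}.$$

The constant multiplying $\eta$ depends only on $r$ and $p$. Sum over $q$ and over the levels, and take $\eta$ small. The result is $O(\varepsilon^{2e'})$ for every

$$e'<\min\Big\{\frac12,\ \frac{rp}{2s+1},\ \frac{r+p}{2s+1}\Big\}.$$

As $d\ge1$, this minimum is at least the claimed exponent. Theorem 4 is proved.

## Appendix

### The white noise model

We check that Theorems 1 and 2 hold for $dY=f\,dx+n^{-1/2}dW$ with the same moduli. This completes the proof of Corollary 1.

In Section 4.1, the function $u(y)=E_{f_y}\hat T$ is now smooth rather than polynomial. The integrated form of (4.5) extends to it, because polynomials are dense in $C^m$ on the cube. Differentiating the likelihood gives $Z=n^{m/2}I_m(G)$, where $I_m$ is the multiple Wiener integral. This variable is centred and $EZ^2\le m!\,n^m\|G\|_2^2$. So Lemma 1 holds with $b=1$.

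In Section 4.2, adding and subtracting an independent white noise produces two independent observations, each with noise level $(2/n)^{1/2}$. The Gaussian tail bound replaces Bernstein's inequality. Hermite polynomials give an unbiased estimator of $F$. Its variance is (4.10) with the coefficient of the inner sum replaced by $(2/n)^p/p!$. The rest of the proof is deterministic. Averaging over the added noise removes the randomization without increasing the risk.

### Large balls of positive densities

Let $\mathcal H_{B,b}=\{f\in\mathcal H_B:f\ge b\}$, and let $0<b'<b\le1$. There are finitely many boxes $\mathcal F_i\subset\mathcal H_{B,b'}$ such that every local functional $T$ on $\mathcal H_{B,b'}$ satisfies

$$e(T,\mathcal H_{B,b'})\le\min_ie(T,\mathcal F_i)\le e(T,\mathcal H_{B,b}).$$

Corollary 1 applies to each $\mathcal F_i$.

To see this, choose $j_0$ and $\eta>0$ with the following property. If two members of $\mathcal H_B$ have coefficients within $3\eta$ of each other below level $j_0$, then they differ by at most $b-b'$ uniformly. Take a finite $\eta$-net $(f_i)$ of $\mathcal H_{B,b}$ for these coefficients, in the maximum norm. Let $\mathcal F_i$ consist of the members of $\mathcal H_B$ whose coefficients below level $j_0$ are within $3\eta$ of those of $f_i$. This is a box contained in $\mathcal H_{B,b'}$, which gives the first inequality.

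For the second, use half of the sample to select the $f_i$ nearest to the empirical coefficients. By Hoeffding's inequality, $f\in\mathcal F_i$ except with probability $Ce^{-cn}$. Apply to the other half a nearly minimax estimator for $\mathcal F_i$, truncated to $[\inf T,\sup T]$.
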